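\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the bounds for nearly optimal scaling\\ in the SR decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fa\ss bender, Rozlo\v{z}n\'{\i}k and Singer equilibrated the rows of the
nonsingular triangular factor in the SR decomposition, or the columns of the
symplectic factor, by block diagonal scalings. They bounded the ratio of the
resulting condition number to the optimal one. We give a short, self-contained
proof of both bounds, for the same scalings and with slightly smaller constants.
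It rests on the fact that a block scaling does not move the plane spanned by a
pair of rows or columns.
\end{abstract}

\section{Introduction}
\label{sec:1}

Eigenvalue algorithms of QR type can be adapted to a matrix structure by changing
the factorization on which they are built~\cite{WE}. For Hamiltonian and
symplectic matrices a natural choice is the SR decomposition. Let $m\ge n$ and
\[
  J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},\qquad
  J_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
  \widehat J=\diag(J_1,\ldots,J_1)\in\mathbb{R}^{2n,2n}.
\]
In its permuted, triangular form, an SR decomposition of a matrix
$G\in\mathbb{R}^{2m,2n}$ of full column rank reads
\[
  G=SR,\qquad S^TJS=\widehat J,
\]
with $S\in\mathbb{R}^{2m,2n}$ and a nonsingular upper triangular
$R\in\mathbb{R}^{2n,2n}$. For its existence see~\cite{BG,Elsner79}, and for the
conditioning of its factors see~\cite{FR}.

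The factors may be replaced by $SD^{-1}$ and $DR$ for any $D$ in the set
$\mathcal D$ of matrices
\begin{equation}
  D=\diag(D_1,\ldots,D_n),\qquad
  D_j=\begin{pmatrix}c_j&f_j\\0&c_j^{-1}\end{pmatrix},\qquad
  c_j,f_j\in\mathbb{R},\quad c_j\ne0.
  \label{1.1}
\end{equation}
One would like to use this freedom to make the condition number
$\kappa_2=\sigma_{\max}/\sigma_{\min}$ of one factor small. Fa\ss bender,
Rozlo\v{z}n\'{\i}k and Singer~\cite{FRS} constructed a matrix
$\widetilde D_r\in\mathcal D$ for which the rows of $\widetilde D_rR$ have equal
norms. Their main result \cite[Theorem~3.8]{FRS} is
\begin{equation}
  \min_{D\in\mathcal D}\kappa_2(DR)\le\kappa_2(\widetilde D_rR)
  \le\sqrt{2n}\,\frac{\beta\sqrt{\beta^2+\sqrt{\beta^4-\gamma^4}}}{\gamma^2}\,
  \min_{D\in\mathcal D}\kappa_2(DR).
  \label{1.2}
\end{equation}
Here $\beta^4$ and $\gamma^4$ are the largest and the smallest Gram determinant
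of the pairs of rows $2j-1,2j$ of $R$. The corresponding result for the columns
of $S$ is \cite[Theorem~4.5]{FRS}.

The only earlier proof of \eqref{1.2} known to us is the one in~\cite{FRS}. It
introduces an auxiliary scaling by minimizing Frobenius norms, and relates it to
QL factorizations of the blocks of $R^T$. It then estimates
$\|D\widetilde D_r^{-1}\|_2$ by comparing both $D$ and $\widetilde D_r$ with the
auxiliary scaling. The proof below needs none of these steps. Corresponding pairs
of rows of $DR$ and $\widetilde D_rR$ span the same plane, and this allows the
two matrices to be compared directly, in two lines of inequalities. The argument
covers the rectangular factor $S$ as well, and it lowers the constant in
\eqref{1.2} to $\sqrt n\,(\beta^2+\sqrt{\beta^4-\gamma^4})/\gamma^2$.

The idea behind the comparison is classical. Van der Sluis~\cite{vdS} proved that
normalizing the $k$ columns of a matrix of full column rank is optimal among
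diagonal column scalings up to the factor $\sqrt k$. Demmel~\cite{Demmel83}
considered matrices whose $n$ block columns span prescribed independent
subspaces, and showed that orthonormal bases are optimal up to the factor
$\sqrt n$; see also~\cite{Elsner84,Demmel23}. Lemma~\ref{lm2.1} is a routine
variant of his result for bases that need not be orthonormal. The formulas for
the scalings are those of~\cite{FRS}. Our contribution is the observation that
\eqref{1.2} reduces to this comparison and to one $2\times2$ Gram matrix. Both
ingredients are proved here in full.

Section~\ref{sec:2} contains the two lemmata. They are applied to $R$ in
Section~\ref{sec:3} and to $S$ in Section~\ref{sec:4}, which completes the proof.
Section~\ref{sec:5} comments on related factorizations. An example in
Section~\ref{sec:6} shows that for $n\ge3$ the factor $\sqrt n$ in our bound for
$R$ cannot be replaced by a number below $\sqrt{n-2}$.

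\section{Preliminary lemmata}
\label{sec:2}

The first lemma compares two matrices whose block columns span the same planes.

\begin{lemma}
\label{lm2.1}
Let $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ have full column rank, where
$X_j,Y_j\in\mathbb{R}^{p,2}$ and $\range(X_j)=\range(Y_j)$ for all $j$. If the
eigenvalues of all the matrices $X_j^TX_j$ lie in $[\lambda,\Lambda]$, with
$\lambda>0$, then
\[
  \kappa_2(X)\le\sqrt{n\Lambda/\lambda}\;\kappa_2(Y).
\]
\end{lemma}

\begin{proof}
Given $x\in\mathbb{R}^{2n}$ with blocks $x_j\in\mathbb{R}^2$, choose $y$ with
blocks $y_j$ such that $Y_jy_j=X_jx_j$. Then $Yy=Xx$. From $\|Y_j\|_2\le\|Y\|_2$
and $\sigma_{\min}(Y)\|y\|_2\le\|Yy\|_2$ we get
\[
  \lambda\|x\|_2^2\le\sum_j\|X_jx_j\|_2^2=\sum_j\|Y_jy_j\|_2^2
  \le\|Y\|_2^2\,\|y\|_2^2\le\kappa_2(Y)^2\,\|Xx\|_2^2,
\]
while the triangle and Cauchy--Schwarz inequalities give
\[
  \|Xx\|_2^2\le n\sum_j\|X_jx_j\|_2^2\le n\Lambda\|x\|_2^2 .
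\]
Hence $\sigma_{\min}(X)\ge\sqrt\lambda/\kappa_2(Y)$ and
$\sigma_{\max}(X)\le\sqrt{n\Lambda}$.
\end{proof}

The second lemma describes what the scalings of~\cite{FRS} do to one pair of
vectors.

\begin{lemma}
\label{lm2.2}
Let $a,b\in\mathbb{R}^p$ have Gram determinant $d>0$, and let $\tau>0$ and
$g\in\mathbb{R}$ satisfy $g^2=\tau^4-d$. Put
\[
  c=\frac{\|b\|_2}{\tau},\qquad f=\frac{g-a^Tb}{\tau\|b\|_2},\qquad
  u=ca+fb,\qquad v=c^{-1}b.
\]
Then the Gram matrix of $u$ and $v$, taken in either order, is
\[
  \begin{pmatrix}\tau^2&g\\g&\tau^2\end{pmatrix},
  \qquad\text{with eigenvalues }\tau^2\pm g.
\]
\end{lemma}

\begin{proof}
We have $\|v\|_2=\tau$ and $u^Tv=a^Tb+f\tau\|b\|_2=g$. The passage from $(a,b)$
to $(u,v)$ has determinant one, so it preserves the Gram determinant. Thus
$\tau^2\|u\|_2^2-g^2=d=\tau^4-g^2$, that is, $\|u\|_2=\tau$. The eigenvalues
belong to the eigenvectors $(1,\pm1)^T$.
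\end{proof}

\section{Nearly optimal block-row scaling of $R$}
\label{sec:3}

Let $R\in\mathbb{R}^{2n,2n}$ be nonsingular. Write $R^T=(L_1,\ldots,L_n)$, where
$L_j=(L_{j1},L_{j2})\in\mathbb{R}^{2n,2}$, and put
\[
  \beta_j=\sqrt[4]{\det(L_j^TL_j)},\qquad
  \beta=\max_j\beta_j,\qquad\gamma=\min_j\beta_j>0.
\]
The scaling $\widetilde D_r$ of \cite[(3.15)--(3.17)]{FRS} is the matrix
\eqref{1.1} with the entries
\begin{equation}
  \tilde c_j=\frac{\|L_{j2}\|_2}{\beta},\qquad
  \tilde f_j=\frac{g_j-L_{j1}^TL_{j2}}{\beta\|L_{j2}\|_2},\qquad
  \text{where }g_j=\pm\sqrt{\beta^4-\beta_j^4}.
  \label{3.1}
\end{equation}

\begin{theorem}
\label{tm3.1}
Let $R\in\mathbb{R}^{2n,2n}$ be nonsingular, and let $\widetilde D_r$ be given by
\eqref{3.1} with any choice of signs. Then every row of $\widetilde D_rR$ has
norm $\beta$, and for every $D\in\mathcal D$
\[
  \kappa_2(\widetilde D_rR)\le\alpha_R\,\kappa_2(DR),
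\]
where
\begin{equation}
  \alpha_R=\sqrt n\,\frac{\beta^2+\sqrt{\beta^4-\gamma^4}}{\gamma^2}
  <\sqrt{2n}\,\frac{\beta\sqrt{\beta^2+\sqrt{\beta^4-\gamma^4}}}{\gamma^2}.
  \label{3.2}
\end{equation}
\end{theorem}

\begin{proof}
Let $X=(\widetilde D_rR)^T$, $Y=(DR)^T$ and
$\omega=\sqrt{\beta^4-\gamma^4}<\beta^2$. The blocks
\[
  X_j=(\tilde c_jL_{j1}+\tilde f_jL_{j2},\ \tilde c_j^{-1}L_{j2}),\qquad
  Y_j=L_jD_j^T
\]
both have the same range as $L_j$. By Lemma~\ref{lm2.2} with $(a,b)=L_j$,
$\tau=\beta$ and $g=g_j$, the columns of $X_j$ have norm $\beta$, and $X_j^TX_j$
has the eigenvalues $\beta^2\pm g_j\in[\beta^2-\omega,\beta^2+\omega]$. Since
$(\beta^2-\omega)(\beta^2+\omega)=\gamma^4$, Lemma~\ref{lm2.1} yields
\[
  \kappa_2(X)\le\sqrt{n\,\frac{\beta^2+\omega}{\beta^2-\omega}}\;\kappa_2(Y)
  =\alpha_R\,\kappa_2(Y).
\]
The inequality in \eqref{3.2} is equivalent to $\beta^2+\omega<2\beta^2$.
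\end{proof}

Minimizing over $D$ gives the upper bound in \eqref{1.2}. The lower bound holds
because $\widetilde D_r\in\mathcal D$.

\section{Nearly optimal block-column scaling of $S$}
\label{sec:4}

Let $S\in\mathbb{R}^{2m,2n}$ have full column rank, as it does whenever
$S^TJS=\widehat J$. Write $S=(S_1,\ldots,S_n)$, where $S_j=(s_j,s_{n+j})$, and
put
\[
  \delta_j=\sqrt[4]{\det(S_j^TS_j)},\qquad
  \delta=\max_j\delta_j,\qquad\mu=\min_j\delta_j>0.
\]
The scaling $\check D_c$ of \cite[Theorem~4.4]{FRS} is the matrix \eqref{1.1}
with the entries
\begin{equation}
  \check c_j=\frac{\|s_j\|_2}{\delta},\qquad
  \check f_j=\frac{s_j^Ts_{n+j}+h_j}{\delta\|s_j\|_2},\qquad
  \text{where }h_j=\pm\sqrt{\delta^4-\delta_j^4}.
  \label{4.1}
\end{equation}

\begin{theorem}
\label{tm4.1}
Let $S\in\mathbb{R}^{2m,2n}$ have full column rank, and let $\check D_c$ be given
by \eqref{4.1} with any choice of signs. Then every column of $S\check D_c^{-1}$
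has norm $\delta$, and for every $D\in\mathcal D$
\[
  \kappa_2(S\check D_c^{-1})\le\alpha_C\,\kappa_2(SD^{-1}),
\]
where
\[
  \alpha_C=\sqrt n\,\frac{\delta^2+\sqrt{\delta^4-\mu^4}}{\mu^2}
  <\sqrt{2n}\,\frac{\delta\sqrt{\delta^2+\sqrt{\delta^4-\mu^4}}}{\mu^2}.
\]
\end{theorem}

\begin{proof}
Let $X=S\check D_c^{-1}$, $Y=SD^{-1}$ and $\omega=\sqrt{\delta^4-\mu^4}<\delta^2$.
The blocks
\[
  X_j=(\check c_j^{-1}s_j,\ \check c_js_{n+j}-\check f_js_j),\qquad
  Y_j=S_jD_j^{-1}
\]
both have the same range as $S_j$. In Lemma~\ref{lm2.2} take $a=s_{n+j}$,
$b=s_j$, $\tau=\delta$ and $g=-h_j$. Then $X_j=(v,u)$, so its columns have norm
$\delta$, and $X_j^TX_j$ has the eigenvalues $\delta^2\pm h_j$. Lemma~\ref{lm2.1}
with $\lambda=\delta^2-\omega$ and $\Lambda=\delta^2+\omega$ gives the remaining
assertions, because $\lambda\Lambda=\mu^4$ and $\Lambda<2\delta^2$.
\end{proof}

As $\check D_c\in\mathcal D$, minimizing over $D$ gives \cite[Theorem~4.5]{FRS}.

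\begin{remark}
The minima over $\mathcal D$ are attained. Indeed, if $A$ has full column rank
and $E$ is nonsingular, then
$\sigma_{\min}(A)\|Ez\|_2\le\|AEz\|_2\le\|A\|_2\|Ez\|_2$ for all $z$, and so
$\kappa_2(E)\le\kappa_2(A)\kappa_2(AE)$. For $D\in\mathcal D$ we have $\det D=1$,
hence $\|D\|_2\le\kappa_2(D)$. Therefore the continuous functions $\kappa_2(DR)$
and $\kappa_2(SD^{-1})$ have compact sublevel sets in the closed set
$\mathcal D$.
\end{remark}

\section{Connections to related factorizations}
\label{sec:5}

It is noted in \cite[Section~5]{FRS} that the scaling results carry over to the
symplectic QR factorization~\cite{SS} and to the Cholesky-like factorization
$A=R^T\widehat JR$ of a skew-symmetric matrix~\cite{Bunch,BBFMW}. The same is
true of Theorems~\ref{tm3.1} and~\ref{tm4.1} whenever the factors have full rank,
since nothing else is assumed there. The scalings respect both factorizations,
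because $D_j^TJ_1D_j=\det(D_j)J_1$ implies $D^T\widehat JD=\widehat J$ for
$D\in\mathcal D$.

\section{An example}
\label{sec:6}

The constant $\alpha_R$ is smaller than the one in \eqref{1.2} by a factor of at
most $\sqrt2$. The following example, which is not needed for the proofs above,
shows that for large $n$ little more can be gained.

\begin{example}
\label{ex6.1}
Fix $n\ge3$ and $0\le\omega<1$, and put $k=n-1$. Let $C(\xi)\in\mathbb{R}^{k,k}$
have unit diagonal and all other entries equal to $(\xi-1)/(k-1)$. Its
eigenvalues are $\xi$ and $(k-\xi)/(k-1)$. For $0<\varepsilon<1$ and $t>0$ define
\begin{gather*}
  \Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\\
  W(t)=\diag\Bigl(\frac{1+\omega}{t}\,C(k-\varepsilon)\otimes\Pi_+
  +t(1-\omega)\,C(\varepsilon^2)\otimes\Pi_-,\ I_2\Bigr).
\end{gather*}
Since $\Pi_\pm$ are complementary orthogonal projectors, the eigenvalues of
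$W(t)$ are
\begin{equation}
  \frac{(1+\omega)(k-\varepsilon)}{t},\quad
  \frac{(1+\omega)\varepsilon}{t(k-1)},\quad
  t(1-\omega)\varepsilon^2,\quad
  \frac{t(1-\omega)(k-\varepsilon^2)}{k-1},\quad 1.
  \label{6.1}
\end{equation}
They are positive, so $W(1)=RR^T$ for a nonsingular upper triangular $R$. The
diagonal blocks of $W(1)$ are
\[
  L_j^TL_j=\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}\quad(j<n),\qquad
  L_n^TL_n=I_2.
\]
Hence $\beta=1$, $\gamma^4=1-\omega^2$ and $\alpha_R^2=n(1+\omega)/(1-\omega)$.
The plus signs in \eqref{3.1} give $\widetilde D_r=I$, and \eqref{6.1} with $t=1$
shows that
\[
  \kappa_2(\widetilde D_rR)^2\ge
  \frac{(1+\omega)(k-\varepsilon)}{(1-\omega)\varepsilon^2}.
\]

Now let $t=k/(1-\omega)$. The matrix $t^{-1/2}\Pi_++t^{1/2}\Pi_-$ has determinant
one. It therefore equals $QT$, with $Q$ orthogonal and $T$ upper triangular of
determinant one. Then $D_*=\diag(T,\ldots,T,I_2)$ belongs to $\mathcal D$, and
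$(D_*R)(D_*R)^T$ is orthogonally similar to $W(t)$. For small $\varepsilon$ all
the numbers \eqref{6.1} lie in $[k\varepsilon^2,k^2/(k-1)]$, so that
$\kappa_2(D_*R)^2\le k/((k-1)\varepsilon^2)$. Consequently,
\[
  \liminf_{\varepsilon\to0}
  \frac{\kappa_2(\widetilde D_rR)}{\min_{D\in\mathcal D}\kappa_2(DR)}
  \ge\sqrt{(n-2)\,\frac{1+\omega}{1-\omega}}
  =\sqrt{\frac{n-2}{n}}\;\alpha_R .
\]
As $\omega$ runs through $[0,1)$, the ratio $\gamma/\beta$ takes every value in
$(0,1]$.
\end{example}

\section{Concluding remarks}
\label{sec:7}

The proof explains the form of the constant, since
$\alpha_R=\sqrt n\,\max_j\kappa_2(X_j)$ for the scaled pairs $X_j$. The factor
$\sqrt n$ is the one known from orthonormal blocks. The other factor arises
because a scaling of determinant one preserves the area $\beta_j^2$ of the
parallelogram spanned by a pair of rows. When $\beta_j<\beta$, the two rows can
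reach the common length $\beta$ only at the cost of not being orthogonal.

\begin{thebibliography}{99}

\bibitem{BBFMW}
P.~Benner, R.~Byers, H.~Fa\ss bender, V.~Mehrmann, D.~Watkins,
Cholesky-like factorizations of skew-symmetric matrices,
Electron. Trans. Numer. Anal. 11 (2000) 85--93.

\bibitem{Bunch}
J.~R. Bunch, A note on the stable decomposition of skew-symmetric matrices,
Math. Comp. 38 (1982) 475--479.

\bibitem{BG}
A.~Bunse-Gerstner, Matrix factorizations for symplectic QR-like methods,
Linear Algebra Appl. 83 (1986) 49--77.

\bibitem{Demmel83}
J.~Demmel, The condition number of equivalence transformations that block
diagonalize matrix pencils, SIAM J. Numer. Anal. 20 (1983) 599--610.

\bibitem{Demmel23}
J.~Demmel, Nearly optimal block-Jacobi preconditioning,
SIAM J. Matrix Anal. Appl. 44 (2023) 408--413.

\bibitem{Elsner79}
L.~Elsner, On some algebraic problems in connection with general eigenvalue
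algorithms, Linear Algebra Appl. 26 (1979) 123--138.

\bibitem{Elsner84}
L.~Elsner, A note on optimal block-scaling of matrices,
Numer. Math. 44 (1984) 127--128.

\bibitem{FR}
H.~Fa\ss bender, M.~Rozlo\v{z}n\'{\i}k, On the conditioning of factors in the SR
decomposition, Linear Algebra Appl. 505 (2016) 224--244.

\bibitem{FRS}
H.~Fa\ss bender, M.~Rozlo\v{z}n\'{\i}k, S.~Singer, Nearly optimal scaling in the
SR decomposition, arXiv:2004.03288 (2020). Theorem and equation numbers refer to
this version.

\bibitem{SS}
S.~Singer, S.~Singer, Rounding-error and perturbation bounds for the symplectic
QR factorization, Linear Algebra Appl. 358 (2003) 255--279.

\bibitem{vdS}
A.~van der Sluis, Condition numbers and equilibration of matrices,
Numer. Math. 14 (1969) 14--23.

\bibitem{WE}
D.~S. Watkins, L.~Elsner, Convergence of algorithms of decomposition type for the
eigenvalue problem, Linear Algebra Appl. 143 (1991) 19--47.

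\end{thebibliography}

\end{document}
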